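# Error Exponents and Sensitivity of Mismatched Quantum Likelihood Ratio Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a likelihood ratio test that is designed for two density matrices and applied to copies of different ones. We find its exact error exponents when the true states are near the test states, and its exact worst-case exponents over small relative entropy balls. The latter are convergent power series in the square root of the radius, and we compute the first two corrections to the matched exponent. For commuting states, the first correction is the sensitivity found by Boroumand and Guillén i Fàbregas, and the second refines their theorem. We also show that no test improves the square-root term of both exponents.

## I. Introduction and Preliminaries

An observer holds $n$ copies of a $d$-dimensional system and must decide whether their joint state is $\rho_1^{\otimes n}$ or $\rho_2^{\otimes n}$. A state is a positive semidefinite matrix of unit trace, so diagonal states are probability distributions on $d$ letters. A test is a matrix $0\le T\le I$ representing the decision for the second hypothesis. When the true state is $\rho$, its type-I and type-II error probabilities are
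$$\epsilon_1(T,\rho)=\operatorname{Tr}\rho^{\otimes n}T,\qquad \epsilon_2(T,\rho)=\operatorname{Tr}\rho^{\otimes n}(I-T).\tag{1}$$
We write $D(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma)$, with natural logarithms. The operator and Schatten norms are $\|\cdot\|$ and $\|\cdot\|_p$, and $\{X\ge0\}$, $\{X>0\}$ denote spectral projections.

Fix two distinct positive definite *test states* $\hat\rho_1,\hat\rho_2$. The likelihood ratio test built from them, also called the Holevo–Helstrom test [3], is
$$\hat T_n=\big\{\hat\rho_2^{\otimes n}-e^{n\hat\gamma}\hat\rho_1^{\otimes n}\ge0\big\}.\tag{2}$$
Audenaert et al. [4] proved that for positive definite $A,B$, for $s\in[0,1]$, and for $T=\{B-A\ge0\}$ or $T=\{B-A>0\}$,
$$\operatorname{Tr}AT+\operatorname{Tr}B(I-T)\le\operatorname{Tr}A^{1-s}B^s.\tag{3}$$

Let $\psi(s)=\log\operatorname{Tr}\hat\rho_1^{1-s}\hat\rho_2^s$. This is the cumulant generating function of a nonconstant random variable [5], so $\psi''>0$. We assume that
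$$-D(\hat\rho_1\|\hat\rho_2)<\hat\gamma<D(\hat\rho_2\|\hat\rho_1),\tag{4}$$
which means that $\psi'(\lambda)=\hat\gamma$ for some $\lambda\in(0,1)$. Put $(\lambda_1,\gamma_1)=(\lambda,\hat\gamma)$ and $(\lambda_2,\gamma_2)=(1-\lambda,-\hat\gamma)$. Without mismatch, the test (2) has the exponents
$$E_k=\lambda_k\gamma_k-\psi(\lambda),\qquad k=1,2,\tag{5}$$
and these lie on the optimal tradeoff curve [5], [6].

For probability distributions $\hat P_1,\hat P_2$, Boroumand and Guillén i Fàbregas studied the smallest exponent of the test over all true distributions $P_k$ with $D(\hat P_k\|P_k)\le R$. Their sensitivity theorem [1, Th. 4] states that this exponent is
$$E_k-\sqrt{2R\operatorname{Var}_{\hat P_k}\big(\hat Q_\lambda/\hat P_k\big)}+o(\sqrt R),\qquad \hat Q_\lambda\propto\hat P_1^{1-\lambda}\hat P_2^\lambda.\tag{6}$$
They later extended (6) to Rényi and $f$-divergence balls, again on finite alphabets and with remainder $o(\sqrt R)$ [2, Th. 3].

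This paper strengthens (6) in three ways. We remove the assumption that the states commute. We replace the remainder by a convergent series with an explicit leading term. Finally, we prove a converse that holds for all tests.

The first step is the main difficulty. The classical error event is a half-space of types, so Sanov's theorem applies under any true distribution. The projection (2) has no such description, and (3) concerns only the two states for which the test was designed.

Work on composite quantum testing [7]–[9] optimizes the test for given sets of states. It gives regularized formulas for the exponents, and examples in which these are smaller than the worst pairwise exponents. Here the test is fixed, as in [1]. To our knowledge, its mismatched exponents have not previously been determined for noncommuting states.

Our formulas are local: they hold up to a radius that depends on $\hat\rho_1$, $\hat\rho_2$ and $\hat\gamma$. The two endpoints of (4) are covered only for commuting test states.

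## II. Mismatched Quantum Likelihood Ratio Testing

Under hypothesis $k$, define a matrix version of the $s$-th power of the likelihood ratio, and a group of rotations, by
$$L_k(s)=\hat\rho_k^{-s/2}\hat\rho_{3-k}^{\,s}\hat\rho_k^{-s/2},\qquad \rho^{(t)}=\hat\rho_k^{\,\mathrm it/2}\rho\,\hat\rho_k^{-\mathrm it/2},\quad t\in\mathbb R.\tag{7}$$
Let
$$\mathcal E_k(\rho)=\max_{0\le s\le1}\big\{s\gamma_k-\log\operatorname{Tr}\rho L_k(s)\big\}.\tag{8}$$

**Theorem 1.** *There is a $\delta>0$ such that, for $k=1,2$ and every state $\rho$ with $e^{-\delta}\hat\rho_k\le\rho\le e^{\delta}\hat\rho_k$,*
$$\hat E_k(\rho)\triangleq\lim_{n\to\infty}-\frac1n\log\epsilon_k(\hat T_n,\rho)=\inf_{t\in\mathbb R}\mathcal E_k\big(\rho^{(t)}\big).\tag{9}$$
*The convergence is uniform over these states.*

*Remark 1.* If the test states commute, the right side of (9) does not depend on $t$, and it is the dual expression of [1, Th. 1]. Otherwise, the rotations do not in general preserve the test. Nevertheless, every true state has the exponent of its least favorable rotation.

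## III. Mismatched Quantum Likelihood Ratio Testing with Uncertainty

Suppose now that the true state is only known to lie in $\mathcal B_k(R)=\{\rho:D(\hat\rho_k\|\rho)\le R\}$. The worst-case exponent is
$$\hat E_k^L(R)=\lim_{n\to\infty}-\frac1n\log\max_{\rho\in\mathcal B_k(R)}\epsilon_k(\hat T_n,\rho).\tag{10}$$
To describe the least favorable states we use the Kubo–Mori map
$$\mathcal M_\rho(X)=\int_0^1\rho^uX\rho^{1-u}\,du.\tag{11}$$
In an eigenbasis of $\rho$, it multiplies $X_{xy}$ by the logarithmic mean of the eigenvalues $p_x$ and $p_y$. Its inverse is the derivative of the matrix logarithm at $\rho$.

**Theorem 2.** *There is an $R_0>0$ such that, for $k=1,2$ and $0<R\le R_0$, the limit (10) exists and*
$$\hat E_k^L(R)=\min_{\rho\in\mathcal B_k(R)}\hat E_k(\rho)=\min_{\rho\in\mathcal B_k(R)}\mathcal E_k(\rho).\tag{12}$$
*The last minimum is attained at a unique state $\rho_k^L$. This state satisfies $D(\hat\rho_k\|\rho_k^L)=R$ and*
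$$\rho_k^L=\beta\,\frac{\mathcal M_{\rho_k^L}\big(L_k(s)\big)}{\operatorname{Tr}\rho_k^LL_k(s)}+(1-\beta)\hat\rho_k\tag{13}$$
*for some $\beta\in(0,1)$, where $s$ attains (8) at $\rho_k^L$. The minimizers of $\hat E_k$ over the ball form the closure of $\{(\rho_k^L)^{(t)}:t\in\mathbb R\}$.*

For diagonal states, (13) is the mixture equation of [1, Th. 3].

## IV. Mismatched Quantum Likelihood Ratio Testing Sensitivity

We now expand (12) in the radius. Define the normalized likelihood ratio and its derivative by
$$G_k(s)=\frac{L_k(s)}{\operatorname{Tr}\hat\rho_kL_k(s)},\qquad G_k=G_k(\lambda_k),\qquad \dot G_k=\frac{dG_k}{ds}(\lambda_k).\tag{14}$$
The Kubo–Mori variance of a Hermitian matrix $G$ is
$$\operatorname{Var}_\rho(G)=\operatorname{Tr}G\mathcal M_\rho(G)-(\operatorname{Tr}\rho G)^2.\tag{15}$$
Under hypothesis $k$, we also write
$$\Theta_k=\mathcal M_{\hat\rho_k}(G_k-I),\qquad J_m(X)=\int_0^\infty\operatorname{Tr}\big[\big(X(\hat\rho_k+x)^{-1}\big)^m\big]\,dx.\tag{16}$$

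**Theorem 3.** *For $k=1,2$ and all sufficiently small $R$, the exponent $\hat E_k^L(R)$ is the sum of a convergent power series in $\sqrt R$. The series begins*
$$\hat E_k^L(R)=E_k-S_k\sqrt R+K_kR+O(R^{3/2}),\tag{17}$$
*where $S_k>0$ and*
$$S_k^2=2\operatorname{Var}_{\hat\rho_k}(G_k),\tag{18}$$
$$K_k=\frac{S_k^2}2+\frac{2(\operatorname{Tr}\Theta_k\dot G_k)^2}{S_k^2\,\psi''(\lambda)}-\frac{8J_3(\Theta_k)}{3S_k^2}.\tag{19}$$

*Remark 2.* Let the test states be diagonal. Deleting the off-diagonal entries of $\rho$ leaves the error probabilities unchanged and does not increase $D(\hat\rho_k\|\rho)$. Hence $\hat E_k^L$ is the quantity studied in [1]. With $g=\hat Q_\lambda/\hat P_k$, $\ell=\log(\hat P_2/\hat P_1)$ and $v=\operatorname{Var}_{\hat P_k}(g)$, we obtain $S_k^2=2v$, as in (6), and
$$K_k=v+\frac{\operatorname{Cov}_{\hat Q_\lambda}(g,\ell)^2}{v\operatorname{Var}_{\hat Q_\lambda}(\ell)}-\frac{2\,\mathbb E_{\hat P_k}[(g-1)^3]}{3v}.\tag{20}$$
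In this case the endpoints of (4) can be included. If $\lambda_k=0$, then $\hat E_k^L\equiv0$ and $S_k=0$. If $\lambda_k=1$, Cramér's theorem gives (9) with the maximum in (8) taken over $s\ge0$, and the proofs of Theorems 2 and 3 apply unchanged. Thus every case of [1, Th. 4] is covered.

*Remark 3.* Consider any rotation-invariant divergence whose balls are compact and shrink to $\hat\rho_k$. Suppose that at $\hat\rho_k+\Delta$ it equals $\frac12q(\Delta)+o(\|\Delta\|^2)$, for a positive definite quadratic form $q$. Theorem 1 again gives (12). By (32) below, the sensitivity is then given by $S_k^2=2\max(\operatorname{Tr}\Delta G_k)^2/q(\Delta)$, the maximum being over traceless Hermitian $\Delta\ne0$. Restricting to diagonal matrices recovers [2, Th. 3].

The next result shows that redesigning the test cannot remove the square-root loss.

**Theorem 4.** *There is a constant $C$ such that, for all sufficiently small $R_1,R_2>0$, every sequence of tests $T_n$ satisfies*
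$$\liminf_{n\to\infty}-\frac1n\log\max_{\rho\in\mathcal B_k(R_k)}\epsilon_k(T_n,\rho)\le\hat E_k^L(R_k)+CR_k\tag{21}$$
*for at least one $k\in\{1,2\}$.*

The test (2), which does not use the radii, is therefore minimax up to terms linear in them.

We compare it with an observer who is told the two true states. In an eigenbasis of $\hat\rho_k$ with eigenvalues $p_x$, let
$$(\bar G_k)_{xy}=c_{xy}(G_k)_{xy},\qquad c_{xy}=\frac{\sinh((1-\lambda_k)\omega_{xy})}{(1-\lambda_k)\sinh\omega_{xy}},\qquad \omega_{xy}=\frac12\log\frac{p_x}{p_y},\tag{22}$$
with $c_{xy}=1$ if $p_x=p_y$. Put $\bar S_k=(2\operatorname{Var}_{\hat\rho_k}(\bar G_k))^{1/2}$.

**Lemma 1.** *There is a constant $C$ such that, for sufficiently small $R_1,R_2$, each pair $\rho_1\in\mathcal B_1(R_1)$, $\rho_2\in\mathcal B_2(R_2)$ admits tests whose exponents are at least $E_k-\bar S_k\sqrt{R_k}-C(R_1+R_2)$ for both $k$. Moreover $\bar S_k\le S_k$, with equality if and only if $\hat\rho_1$ and $\hat\rho_2$ commute.*

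Mosonyi, Szilágyi and Weiner [8] constructed, from any noncommuting pair, a composite problem that is harder than its hardest pair. Theorem 4 and Lemma 1 show that small balls of equal radius $R$ around the pair already have this property, with a gap of order at least $\sqrt R$.

*Example 1.* Take $\hat P_1=\mathrm{Bern}(0.1)$, $\hat P_2=\mathrm{Bern}(0.8)$ and $\hat\gamma=0$, as in [1]. Then $E_1\approx0.3474$, $S_1\approx1.507$ and $K_1\approx1.947$. At $R=0.01$ the worst-case type-I exponent is about $0.215$. The approximation (6) gives $0.197$, and (17) gives $0.216$.

*Example 2.* Let $\hat\rho_1=\operatorname{diag}(p,1-p)$ with $\frac12<p<1$, let $\hat\rho_2$ be its conjugate by the Hadamard matrix, and take $\hat\gamma=0$. By symmetry $\lambda=\frac12$. Put $z=\frac12+\sqrt{p(1-p)}$ and $m=(2p-1)/\log\frac p{1-p}$. Then $E_k=-\log z$ and
$$S_k^2=\frac{2(1-z)}z\Big(1+\frac m{z\sqrt{p(1-p)}}\Big),\qquad \bar S_k^2=\frac{2(1-z)}z\Big(1+\frac{2m}{z^2}\Big).$$
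For $p=0.9$ we get $S_k\approx1.122$ and $\bar S_k\approx1.034$. As $p\to1$, $\bar S_k\to\sqrt2$ while $S_k\to\infty$. The ratio of the two sensitivities, which is one for commuting states, is thus unbounded already for $d=2$.

## Appendix

Since $I-\hat T_n=\{\hat\rho_1^{\otimes n}-e^{-n\hat\gamma}\hat\rho_2^{\otimes n}>0\}$, the two hypotheses are symmetric apart from the strict inequality, which our arguments allow. In Parts A–C we therefore take $k=1$ and omit this index from $L,\mathcal E,G,\Theta$ and $S$.

### A. Proof of Theorem 1

Define the entire matrix function $u_\rho$ and the real function $\varphi_\rho$ by
$$u_\rho(z)=e^{-\hat\gamma z/2}\rho^{1/2}\hat\rho_1^{-z/2}\hat\rho_2^{z/2},\qquad \varphi_\rho(z)=\log\|u_\rho(z)\|_2^2.$$
For real $s$ and $t$,
$$\varphi_\rho(s+\mathrm it)=\varphi_{\rho^{(t)}}(s)=\log\operatorname{Tr}\rho^{(t)}L(s)-s\hat\gamma.\tag{23}$$

Let $\mathcal U$ be the set of states with $e^{-\delta}\hat\rho_1\le\rho\le e^\delta\hat\rho_1$. It is compact and invariant under the rotations. The function $\varphi_{\hat\rho_1}(s)=\psi(s)-s\hat\gamma$ has positive second derivative and its minimum at $\lambda$. We can therefore choose $\delta$ so small that, for all $\rho$ in a neighborhood of $\mathcal U$, the function $\varphi_\rho$ has positive second derivative on $[0,1]$ and a minimizer $s(\rho)\in(0,1)$. By the implicit function theorem, $s(\rho)$ and $\mathcal E(\rho)=-\varphi_\rho(s(\rho))$ are real analytic.

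We need two lemmas. The first replaces the projection by the solution $V$ of $AV+VB=B$. This matrix minimizes $\|A^{1/2}V\|_2^2+\|(I-V)B^{1/2}\|_2^2$, the functional behind Kosaki's variational formula [10]. For related constant-factor estimates of the matched error probability, see [5], [11]. Here we need an estimate of the test itself.

**Lemma 2.** *Let $A,B,s,T$ be as in (3), and let $A=\sum_aa\Pi_a$ have $\nu$ distinct eigenvalues. Define*
$$V=\sum_a\Pi_aB(B+a)^{-1},\qquad Z=\operatorname{Tr}A^{1-s}B^s,\qquad Y=\operatorname{Tr}\big[(A^{(1-s)/2}B^{s/2})^2\big].$$
*Then $\|A^{1/2}(T-V)\|_2^2\le100\,\nu\sqrt{ZY}$.*

*Proof.* Expanding the square gives
$$Z-Y=\tfrac12\big\|[A^{(1-s)/2},B^{s/2}]\big\|_2^2\ge0.\tag{24}$$
Fix an eigenvalue $a$, and write $\Pi=\Pi_a$, $g=B(B+a)^{-1}$ and $\bar T=I-T$. It suffices to prove that $a\|(T-g)\Pi\|_2^2\le100\sqrt{ZY}$ and to sum over $a$.

Let $\Pi_A=\{A-a>0\}$ and $\Pi_B=\{B-a>0\}$. We have $\Pi,\Pi_A\le(A/a)^{(1-s)/2}$ and $g,\Pi_B\le(B/a)^{s/2}$. For $X,X'\ge0$, the quantity $\operatorname{Tr}[(XX')^2]=\|X^{1/2}X'X^{1/2}\|_2^2$ is symmetric and increasing in each argument. Hence
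$$\operatorname{Tr}[(\Pi_A\Pi_B)^2]\le Y/a,\qquad \|g^{1/2}\Pi\|_4^4=\operatorname{Tr}[(\Pi g)^2]\le Y/a.\tag{25}$$

Let $H=B-A$. Let $\Lambda$ be the inverse of $H+a$ on the range of $T$, extended by zero. Then $\Lambda(H+a)=T$, $\|\Lambda\|\le1/a$ and $\|H\Lambda\|\le1$. Since $(H+a)\Pi=B\Pi$, we have $T\Pi=\Lambda(B+a)g\Pi=(T+\Lambda A)g\Pi$. That is,
$$(T-g)\Pi=(\Lambda A-\bar T)g\Pi.\tag{26}$$

We next show that $\Lambda A$ is bounded once a space of small dimension is removed. Let $\mathcal J$ be spanned by the eigenvectors of $\Pi_A\Pi_B\Pi_A$ with eigenvalue above $\frac12$. By (25), $\dim\mathcal J\le4Y/a$. Let $N$ be the orthogonal projection onto $\{y:\Pi_AA\Lambda y\perp\mathcal J\}$, so that $I-N$ has rank at most $4Y/a$.

Take a unit vector $y$ in the range of $N$, and put $w=\Lambda y$ and $x=\Pi_AAw$. Then $\|w\|\le1/a$ and $x=Bw-Hw-(I-\Pi_A)Aw$, which gives $\|(I-\Pi_B)x\|\le3$. Since $x\perp\mathcal J$ and $\Pi_Ax=x$, we also have $\|\Pi_Bx\|^2\le\frac12\|x\|^2$. Thus $\|x\|^2\le18$ and $\|Aw\|^2\le19$. Taking adjoints, $\|N\Lambda A\|\le5$.

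By (3), $\|N\Lambda AT\|_1\le\|\Lambda\|\operatorname{Tr}TAT\le Z/a$, and so $\|N\Lambda AT\|_4^4\le5^3Z/a$. Again by (3),
$$\|\bar Tg^{1/2}\|_4^4\le\operatorname{Tr}\bar Tg\le\operatorname{Tr}\bar TB/a\le Z/a.$$
The decomposition $N(\Lambda A-\bar T)=N\Lambda AT+N(\Lambda A-I)\bar T$ now yields
$$\|N(\Lambda A-\bar T)g^{1/2}\|_4\le(5^{3/4}+6)(Z/a)^{1/4}.$$

Split $(T-g)\Pi$ by multiplying on the left by $I-N$ and by $N$. For the first part use $\|T-g\|\le1$ and the rank bound. For the second use (26), Hölder's inequality and (25). This gives
$$a\|(T-g)\Pi\|_2^2\le4Y+(5^{3/4}+6)^2\sqrt{ZY}\le100\sqrt{ZY}.\qquad\blacksquare$$

From now on $A=e^{n\hat\gamma}\hat\rho_1^{\otimes n}$ and $B=\hat\rho_2^{\otimes n}$, and $V_n$ is the corresponding matrix $V$.

**Lemma 3.** *For every $\rho\in\mathcal U$,*
$$\lim_{n\to\infty}\frac1n\log\big\|(\rho^{1/2})^{\otimes n}V_n\big\|_2^2=M,\qquad\text{where }M=-\inf_t\mathcal E(\rho^{(t)}).$$

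*Proof.* Let $\sigma$ minimize $\mathcal E$ on the closure of the orbit $\{\rho^{(t)}\}$. The rotations are isometries, so $\rho$ in turn lies in the closure of $\{\sigma^{(t)}\}$. Consider the curve
$$\Gamma:\ t\mapsto s(\sigma^{(t)})+\mathrm it.$$
It is smooth, has bounded derivative, and lies in $0<\operatorname{Re}z<1$.

By (23), $\varphi_\sigma\le M$ on $\Gamma$, with equality at $z_0=s(\sigma)$. At $z_0$, the function $\varphi_\sigma$ has a minimum in the horizontal direction and a maximum along $\Gamma$, so its gradient vanishes. Therefore
$$\varphi_\sigma(z)=M+O(|z-z_0|^2),\qquad \varphi_\sigma(s)>M\ \text{ for } z_0<s<1.\tag{27}$$

For $\tau\in\mathcal U$ and $z\in\mathbb C$, define
$$v_n(\tau,z)=(\tau^{1/2})^{\otimes n}A^{-z/2}V_nB^{z/2},\qquad \Psi_n(\tau,z)=\tfrac1n\log\|v_n(\tau,z)\|_2^2.$$
We must show that $\Psi_n(\rho,0)\to M$. The function $\Psi_n$ is finite. It is subharmonic in $z$, because $v_n$ is entire, and it satisfies
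$$\Psi_n(\tau,\mathrm it)=\Psi_n(\tau^{(t)},0).\tag{28}$$
Passing from $(\tau,z)$ to $(\tau',z+w)$ multiplies $v_n$ on the left by $(e^{-\hat\gamma w/2}\tau'^{1/2}\hat\rho_1^{-w/2}\tau^{-1/2})^{\otimes n}$ and on the right by $(\hat\rho_2^{w/2})^{\otimes n}$. Hence the $\Psi_n$ are Lipschitz on compact sets, uniformly in $n$.

Apply the Mellin formula
$$\frac y{1+y}=\frac1{2\mathrm i}\int_{\operatorname{Re}w=1/2}\frac{y^w}{\sin\pi w}\,dw,\qquad y>0,$$
to the ratios of the eigenvalues of $B$ to those of $A$. Substituting $\zeta=z+2w$, we obtain
$$v_n(\sigma,z)=\frac1{4\mathrm i}\int_{\operatorname{Re}\zeta=\operatorname{Re}z+1}\frac{u_\sigma(\zeta)^{\otimes n}}{\sin\frac\pi2(\zeta-z)}\,d\zeta.$$

The curve $\Gamma$ divides the strip $|\operatorname{Re}z|<1$ into an open left part $\Sigma_-$ and an open right part $\Sigma_+$. For $z\in\Sigma_-\cup\Sigma_+$, move the contour to $\Gamma$. This is permitted because $u_\sigma$ is bounded on vertical strips and the sine grows exponentially. The only pole that can be crossed is $\zeta=z$, and it contributes exactly when $z\in\Sigma_+$. Since $\varphi_\sigma\le M$ on $\Gamma$,
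$$\big\|v_n(\sigma,z)-\mathbf 1\{z\in\Sigma_+\}\,u_\sigma(z)^{\otimes n}\big\|_2\le C_ze^{nM/2},\tag{29}$$
with $C_z$ independent of $n$.

By (27) and (29), $\Psi_n(\sigma,s)\to\varphi_\sigma(s)$ for $z_0<s<1$. The Arzelà–Ascoli theorem then shows that every subsequence of $\Psi_n$ has a further subsequence converging locally uniformly. Let $\Psi$ be such a limit and put $f=\Psi(\sigma,\cdot)$. The function $f$ is continuous and subharmonic. From (27), (29) and continuity,
$$f\le M\text{ on }\Sigma_-,\qquad f(z_0)=M,\qquad f(z)\le M+C|z-z_0|^2\text{ near }z_0.\tag{30}$$

We claim that $f\equiv M$ on $\Sigma_-$, and use the barrier from Hopf's boundary lemma. If the claim fails, the maximum principle gives $f<M$ throughout the connected set $\Sigma_-$. Choose an open disc in $\Sigma_-$, with center $c$ and radius $r$, whose boundary passes through $z_0$. On the circle $|z-c|=r/2$, the maximum of $f$ is less than $M$. The maximum principle on the annulus then gives, for some $\eta>0$,
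$$f(z)\le M-\eta\log\frac r{|z-c|},\qquad \frac r2\le|z-c|\le r.$$
Consider a small circle $|z-z_0|=\varepsilon$. On the quarter facing $c$ we have $f\le M-\eta'\varepsilon$, with $\eta'>0$ independent of $\varepsilon$. On the rest, (30) gives $f\le M+C\varepsilon^2$. For small $\varepsilon$, the mean of $f$ over the circle is thus below $f(z_0)$. This contradicts subharmonicity and proves the claim.

The imaginary axis lies in $\Sigma_-$, so (28) gives $\Psi(\sigma^{(t)},0)=M$ for every $t$. By continuity, $\Psi(\rho,0)=M$. As this holds for every subsequential limit, $\Psi_n(\rho,0)\to M$. $\blacksquare$

We can now prove the theorem. Suppose first that the test states commute. Then $\epsilon_1(\hat T_n,\rho)$ is a tail probability of an i.i.d. sum, under the diagonal of $\rho$ in a common eigenbasis. Cramér's theorem gives the exponent $-\varphi_\rho(s(\rho))=\mathcal E(\rho)$, and $\mathcal E(\rho^{(t)})=\mathcal E(\rho)$.

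Suppose next that they do not commute. Since $0<\lambda<1$, identity (24) shows that
$$\kappa=\frac12\log\frac{\operatorname{Tr}\hat\rho_1^{1-\lambda}\hat\rho_2^\lambda}{\operatorname{Tr}\big[(\hat\rho_1^{(1-\lambda)/2}\hat\rho_2^{\lambda/2})^2\big]}>0.$$
Reduce $\delta$ so that $2\delta<\kappa$. In Lemma 2 with $s=\lambda$, we have $Z=e^{n(\hat\gamma-E_1)}$, $Y=Ze^{-2n\kappa}$ and $\nu\le(n+1)^d$. Since $\rho^{\otimes n}\le e^{n(\delta-\hat\gamma)}A$,
$$\big\|(\rho^{1/2})^{\otimes n}(\hat T_n-V_n)\big\|_2^2\le100(n+1)^de^{-n(E_1+\kappa-\delta)}.\tag{31}$$
On the other hand, $\rho\ge e^{-\delta}\hat\rho_1$ gives $M\ge-E_1-\delta$. Thus (31) is exponentially smaller than $e^{nM}$. Because $\hat T_n$ is a projection, $\epsilon_1(\hat T_n,\rho)=\|(\rho^{1/2})^{\otimes n}\hat T_n\|_2^2$. Lemma 3 and the triangle inequality now give (9).

Finally, if $e^{-\eta}\rho\le\rho'\le e^\eta\rho$, the values of $\frac1n\log\epsilon_1$ at $\rho$ and $\rho'$ differ by at most $\eta$. The convergence is therefore uniform on the compact set $\mathcal U$. $\blacksquare$

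### B. Proof of Theorem 2

Put $r=\sqrt R$. By Pinsker's inequality $D(\hat\rho_1\|\rho)\ge\frac12\|\rho-\hat\rho_1\|_1^2$, every state in $\mathcal B_1(R)$ has the form $\hat\rho_1+rX$, with $X$ traceless Hermitian and $\|X\|_1\le\sqrt2$. For small $R$, the ball is therefore contained in $\mathcal U$. It is also compact and rotation invariant, so (12) follows from Theorem 1.

We expand the objective and the constraint at $\hat\rho_1$. For traceless Hermitian $\Delta$,
$$\mathcal E(\hat\rho_1+\Delta)=\max_s\big\{s\hat\gamma-\psi(s)-\log(1+\operatorname{Tr}\Delta G(s))\big\}.$$
The maximizer is $\lambda-\operatorname{Tr}\Delta\dot G/\psi''(\lambda)+O(\|\Delta\|^2)$. Hence
$$\mathcal E(\hat\rho_1+\Delta)=E_1-\operatorname{Tr}\Delta G+\frac{(\operatorname{Tr}\Delta G)^2}2+\frac{(\operatorname{Tr}\Delta\dot G)^2}{2\psi''(\lambda)}+O(\|\Delta\|^3).\tag{32}$$

Let $\Omega_x=(\hat\rho_1+x)^{-1}$. By the resolvent formula for the logarithm, the term of degree $m$ in $D(\hat\rho_1\|\hat\rho_1+\Delta)$ is
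$$(-1)^m\int_0^\infty\operatorname{Tr}\big[\hat\rho_1\Omega_x(\Delta\Omega_x)^m\big]\,dx.$$
For $m=1$ this equals $-\operatorname{Tr}\Delta=0$. For $m\ge2$, writing $\hat\rho_1\Omega_x=I-x\Omega_x$ and integrating by parts turns it into $(-1)^m\frac{m-1}mJ_m(\Delta)$. Thus
$$D(\hat\rho_1\|\hat\rho_1+\Delta)=\tfrac12J_2(\Delta)-\tfrac23J_3(\Delta)+O(\|\Delta\|^4).\tag{33}$$
Here $J_2(\Delta)=\operatorname{Tr}\Delta\mathcal M_{\hat\rho_1}^{-1}(\Delta)$ is positive definite.

It follows that the functions
$$F(r,X)=\frac{\mathcal E(\hat\rho_1+rX)-E_1}r,\qquad \Phi(r,X)=\frac{D(\hat\rho_1\|\hat\rho_1+rX)}{r^2}$$
are real analytic for $\|X\|_1<2$ and small $|r|$, including $r=0$. We must minimize $F(r,\cdot)$ subject to $\Phi(r,\cdot)\le1$.

Consider first $r=0$. Since $\operatorname{Tr}\hat\rho_1G=1$, the Cauchy–Schwarz inequality gives
$$\operatorname{Tr}XG=\operatorname{Tr}X\mathcal M_{\hat\rho_1}^{-1}(\Theta)\le\sqrt{J_2(X)\operatorname{Var}_{\hat\rho_1}(G)},\tag{34}$$
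with equality only for nonnegative multiples of $\Theta$. The matrix $\Theta$ is traceless. It is nonzero, because $G=I$ would force $\hat\rho_1=\hat\rho_2$. Hence $S>0$, and the unique minimizer is $X_0=2\Theta/S$, with value $-S$ and Lagrange multiplier $\mu_0=S/2$.

As $r\to0$, all minimizers converge to $X_0$. Indeed, their limit points are feasible at $r=0$, while $(1-\eta)X_0$ is feasible for small $r$ whenever $0<\eta<1$. Neither $\nabla_XF$ nor $\nabla_X\Phi$ vanishes near $(0,X_0)$. For small $r$, every minimizer therefore solves
$$\nabla_XF+\mu\nabla_X\Phi=0,\qquad \Phi=1,\tag{35}$$
with $(X,\mu)$ near $(X_0,\mu_0)$. At $r=0$, the Jacobian of (35) in $(X,\mu)$ is a positive definite block bordered by a nonzero vector, so it is invertible. By the analytic implicit function theorem, (35) has a unique nearby solution $(X(r),\mu(r))$, and this solution is analytic in $r$.

The minimizer $\rho=\hat\rho_1+rX(r)$ is thus unique and lies on the boundary of the ball. With $s=s(\rho)$, the first equation in (35) says that
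$$\frac{L(s)}{\operatorname{Tr}\rho L(s)}+\frac\mu r\,\mathcal M_\rho^{-1}(\hat\rho_1)$$
is a multiple of $I$. Applying $\mathcal M_\rho$ and comparing traces gives (13) with $\beta=r/(r+\mu)$.

By (9), a state of the ball minimizes $\hat E_1$ exactly when its orbit closure contains $\rho_1^L$. As the rotations are isometries, this means that it belongs to the orbit closure of $\rho_1^L$. $\blacksquare$

### C. Proof of Theorem 3

By Part B, $\hat E_1^L(r^2)=E_1+rF(r,X(r))$ for small $r\ge0$. The right side is analytic at $r=0$, and $F(0,X_0)=-S$. Differentiating $\Phi(r,X(r))=1$ and using (35), (32) and (33), we find
$$\frac d{dr}F(r,X(r))\Big|_{r=0}=(\partial_rF+\mu_0\partial_r\Phi)(0,X_0)=\frac{S^2}2+\frac{(\operatorname{Tr}X_0\dot G)^2}{2\psi''(\lambda)}-\frac S3J_3(X_0).$$
Substituting $X_0=2\Theta/S$ gives (19). $\blacksquare$

### D. Proof of Theorem 4

We apply the argument of Nussbaum and Szkoła [5] on subspaces where an average of states in the ball exceeds the test state by an exponential factor. Let $\bar\epsilon_k$ be the worst-case error probabilities of $T_n$. Define
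$$\xi=e^{-\psi(\lambda)/2}\hat\rho_1^{(1-\lambda)/2}\hat\rho_2^{\lambda/2},\qquad \tau_1=\xi\xi^*,\qquad \tau_2=\xi^*\xi.$$
Then $\tau_k=\hat\rho_k^{1/2}G_k\hat\rho_k^{1/2}$ is a state. Let $\rho_k^L$ be given by Theorem 2 at radius $R_k$, and put $w_k=\hat\rho_k^{-1/2}\rho_k^L\hat\rho_k^{-1/2}$. By Part B,
$$h_k\triangleq-\log\operatorname{Tr}\tau_kw_k^{-1}=\operatorname{Tr}(\rho_k^L-\hat\rho_k)G_k+O(R_k)=S_k\sqrt{R_k}+O(R_k).\tag{36}$$

Let $\mathcal P_k(X)=\sum\Pi X\Pi$, the sum being over the eigenprojections of $\hat\rho_k^{\otimes n}$. Hayashi's pinching inequality [12] states that $X\le(n+1)^d\mathcal P_k(X)$ for $X\ge0$. Fix $\eta>0$ and set
$$W_k=\mathcal P_k(w_k^{\otimes n}),\qquad N_k=\{W_k-e^{n(h_k-\eta)}\ge0\}.$$
Both matrices commute with $\hat\rho_k^{\otimes n}$. Since inversion reverses the matrix order,
$$\operatorname{Tr}\tau_k^{\otimes n}(I-N_k)\le e^{n(h_k-\eta)}\operatorname{Tr}\tau_k^{\otimes n}W_k^{-1}\le(n+1)^de^{-n\eta}.\tag{37}$$

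All rotations of $\rho_k^L$ lie in the ball. The long-run average over $t$ of their $n$-th tensor powers is
$$\mathcal P_k\big((\rho_k^L)^{\otimes n}\big)=\hat\rho_k^{\otimes n}W_k\ge e^{n(h_k-\eta)}\hat\rho_k^{\otimes n}N_k.$$
Consequently,
$$\operatorname{Tr}\hat\rho_1^{\otimes n}N_1T_n\le e^{-n(h_1-\eta)}\bar\epsilon_1,\qquad \operatorname{Tr}\hat\rho_2^{\otimes n}N_2(I-T_n)\le e^{-n(h_2-\eta)}\bar\epsilon_2.\tag{38}$$

Choose an orthonormal eigenbasis $\{e_x\}$ of $\hat\rho_1^{\otimes n}$, with eigenvalues $a_x$, that diagonalizes $N_1$. Choose $\{f_y\}$ and $b_y$ in the same way for $\hat\rho_2^{\otimes n}$ and $N_2$. Then
$$\pi(x,y)=|\langle e_x,\xi^{\otimes n}f_y\rangle|^2=e^{-n\psi(\lambda)}a_x^{1-\lambda}b_y^\lambda|\langle e_x,f_y\rangle|^2$$
is a probability distribution. Under $\pi$, the variable $\log(b_y/a_x)$ has mean $n\hat\gamma$ and variance $n\psi''(\lambda)$.

Let $\mathcal G$ be the event that $N_1e_x=e_x$, $N_2f_y=f_y$ and $|\log(b_y/a_x)-n\hat\gamma|\le n\eta$. By (37) and Chebyshev's inequality, $\pi(\mathcal G)\to1$. On $\mathcal G$, (5) gives
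$$\begin{aligned}\pi(x,y)&\le e^{n\eta}\min\{e^{nE_1}a_x,e^{nE_2}b_y\}\,|\langle e_x,f_y\rangle|^2\\&\le2e^{n\eta}\Big(e^{nE_1}a_x|\langle e_x,T_nf_y\rangle|^2+e^{nE_2}b_y|\langle e_x,(I-T_n)f_y\rangle|^2\Big).\end{aligned}$$
Sum over $\mathcal G$, and use $T_n^2\le T_n$, $(I-T_n)^2\le I-T_n$ and (38). We obtain
$$\pi(\mathcal G)\le2\sum_{k=1}^2e^{n(E_k-h_k+2\eta)}\,\bar\epsilon_k.$$
If the left side of (21) exceeded $E_k-h_k$ for both $k$, this bound would tend to zero for small $\eta$, a contradiction. Finally, (36) and (17) give $E_k-h_k=\hat E_k^L(R_k)+O(R_k)$. $\blacksquare$

### E. Proof of Lemma 1

The derivative of $\rho\mapsto\rho^{1-\lambda_k}$ at $\hat\rho_k$ multiplies the $(x,y)$ entry by the divided difference
$$\frac{p_x^{1-\lambda_k}-p_y^{1-\lambda_k}}{p_x-p_y}=(1-\lambda_k)\,c_{xy}\,(p_xp_y)^{-\lambda_k/2}.$$
With $\Delta_k=\rho_k-\hat\rho_k$, we therefore have, uniformly over the balls,
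$$\log\operatorname{Tr}\rho_1^{1-\lambda}\rho_2^\lambda=\psi(\lambda)+(1-\lambda)\operatorname{Tr}\Delta_1\bar G_1+\lambda\operatorname{Tr}\Delta_2\bar G_2+O(R_1+R_2).$$
By (33), and by (34) applied to $\bar G_k$, we have $\operatorname{Tr}\Delta_k\bar G_k\le\bar S_k\sqrt{R_k}+O(R_k)$.

Put $E_k'=E_k-\bar S_k\sqrt{R_k}-C(R_1+R_2)$, and apply (3) with $A=e^{nE_1'}\rho_1^{\otimes n}$, $B=e^{nE_2'}\rho_2^{\otimes n}$ and $s=\lambda$. Since $(1-\lambda)E_1+\lambda E_2=-\psi(\lambda)$, the right side of (3) is at most one when $C$ is large enough. The resulting test has $\epsilon_k\le e^{-nE_k'}$ for both $k$.

Let $m_{xy}>0$ be the logarithmic mean of $p_x$ and $p_y$. The matrices $G_k$ and $\bar G_k$ have the same diagonal, so
$$S_k^2-\bar S_k^2=2\sum_{x,y}m_{xy}(1-c_{xy}^2)\,|(G_k)_{xy}|^2.$$
Strict convexity of $\sinh$ on $[0,\infty)$ gives $0<c_{xy}<1$ whenever $p_x\ne p_y$. The sum is therefore nonnegative, and it vanishes exactly when $G_k$ commutes with $\hat\rho_k$. By (7), this happens exactly when the test states commute. $\blacksquare$

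## References

[1] P. Boroumand and A. Guillén i Fàbregas, "Error exponents of mismatched likelihood ratio testing," arXiv:2001.03917, 2020.

[2] P. Boroumand and A. Guillén i Fàbregas, "Mismatched binary hypothesis testing: Error exponent sensitivity," *IEEE Trans. Inf. Theory*, vol. 68, 2022; arXiv:2107.06679.

[3] C. W. Helstrom, *Quantum Detection and Estimation Theory*. Academic Press, 1976.

[4] K. M. R. Audenaert, J. Calsamiglia, R. Muñoz-Tapia, E. Bagan, Ll. Masanes, A. Acín, and F. Verstraete, "Discriminating states: The quantum Chernoff bound," *Phys. Rev. Lett.*, vol. 98, 160501, 2007.

[5] M. Nussbaum and A. Szkoła, "The Chernoff lower bound for symmetric quantum hypothesis testing," *Ann. Statist.*, vol. 37, 2009.

[6] M. Hayashi, "Error exponent in asymmetric quantum hypothesis testing and its application to classical-quantum channel coding," *Phys. Rev. A*, vol. 76, 062301, 2007; H. Nagaoka, "The converse part of the theorem for quantum Hoeffding bound," arXiv:quant-ph/0611289.

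[7] M. Berta, F. G. S. L. Brandão, and C. Hirche, "On composite quantum hypothesis testing," *Commun. Math. Phys.*, vol. 385, 2021.

[8] M. Mosonyi, Z. Szilágyi, and M. Weiner, "On the error exponents of binary state discrimination with composite hypotheses," *IEEE Trans. Inf. Theory*, vol. 68, 2022; arXiv:2011.04645.

[9] K. Fang and M. Hayashi, "Error exponents of quantum state discrimination with composite correlated hypotheses," arXiv:2508.12901.

[10] H. Kosaki, "Relative entropy of states: A variational expression," *J. Operator Theory*, vol. 16, 1986.

[11] H.-C. Cheng and P.-C. Liu, "Multiple quantum hypothesis testing: One-shot pairwise bounds and sharp asymptotics," arXiv:2606.06246.

[12] M. Hayashi, "Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing," *J. Phys. A*, vol. 35, 2002.
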